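# A SHORT PROOF THAT LIMIT PRICES OF GENERALIZED LINEAR PROGRAMMING SOLVE THE DUAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti, Shapiro and Wagner proved that when generalized linear programming is applied to a minimization problem with continuous data on a compact set, every limit point of the prices it generates is optimal in the Lagrangean dual, and the existence of such a point forces the master values to converge to the dual value. This theorem is derived here from one inequality and one passage to the limit. The proof needs only that the steps of the algorithm can be carried out and that the constraint functions are bounded. It uses no continuity or concavity of the dual function and no topology on the primal variables. A short, independent proof is also given that the dual value equals the value of the closed convexified problem, unless the former is $-\infty$ and the latter is $+\infty$.

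## 1. Introduction

Generalized linear programming originated in the decomposition principle of Dantzig and Wolfe [5]. It alternates between a master linear program, which sets prices on the constraints, and a subproblem, which supplies the cheapest column at those prices. Dantzig [4; Chapter 24] proved convergence for convex programs. Magnanti, Shapiro and Wagner [9] showed what survives without convexity: for continuous data on a compact set, limit points of the prices solve the dual problem. They also identified the dual value with the value of the convexified primal.

The purpose of this paper is to simplify the proof of their main result [9; Lemma 3.2]. The idea is to compare the master value with the Lagrangean of one fixed primal point, and to minimize over that point only after passing to the limit. The function carried through the limit is then affine, so no regularity of the dual function is needed. Their duality theorem [9; Lemma 2.2 and Theorem 5.2] is also proved in full. No result of [9] is used.

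The paper is arranged as follows. Section 2 states the problems and proves the duality theorem. Section 3 describes the algorithm and proves the main result, using only the definitions from Section 2. Section 4 treats phase one. Section 5 shows by examples that neither the boundedness assumption nor the limit point can simply be dropped. Section 6 has closing remarks, and an appendix derives an iteration bound from the main inequality.

Several earlier proofs are close to this one. In price space the algorithm is the cutting plane method of Cheney and Goldstein [3] and Kelley [7], from whom I take the device of testing an earlier cut at a later iterate. Each of the following arguments needs a step that is absent here.

- The proof in [9] takes a limit for each fixed column, makes a separate $\varepsilon$-estimate, and then uses continuity of the dual function.
- The textbook proof (Bertsekas [2; Section 6.3]) is the closest, and the simplest known to me. As I recall it, it uses Kelley's device with bounded subgradients, and finishes by squeezing upper and lower limits with the upper semicontinuity of the dual function.
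- Lan [8; Proposition 1], who credits the construction to Ruszczyński, uses Lipschitz continuity of the cutting plane models and a packing argument. This bounds the error of the best iterate; a statement about every limit point takes a further step.
- Adam, Horčík, Kasl and Kroupa [1; Theorem 3.1], treating continuous games, fix a comparison point as is done here. They also need the closure of the set of generated columns and a second convergent subsequence, taken among the columns.

Combining Kelley's device with a fixed comparison point makes these steps unnecessary. The textbook proof is already short, so the saving over it is modest: an ingredient is removed, but the underlying principle is the same. In Section 2, the nearest point argument is classical (von Neumann and Morgenstern [12; Section 16]), as is the tilting of a vertical hyperplane (Rockafellar [11; Theorem 12.1]). There I claim only a shorter arrangement than that of [9].

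## 2. The Primal and Dual Problems and a Lemma

Let $X$ be a non-empty set, and let $f:X\to R$ and $g:X\to R^m$ be arbitrary functions. The primal problem is to minimize $f(x)$ over $x\in X$ subject to $g(x)\le 0$. Inner products are written by juxtaposition, and $|\cdot|$ is the Euclidean norm. The Lagrangean, the dual function and the dual value are

$$L(x,u)=f(x)+ug(x),\qquad L(u)=\inf_{x\in X}L(x,u),\qquad d=\sup_{u\ge0}L(u).\tag{2.1}$$

By the *compact case* I mean the setting of [9; Sections 2–4], in which $X\subseteq R^n$ is compact and $f,g$ are continuous.

To convexify the problem, put

$$[f,g]=\{(\eta,\xi):\ \eta\ge f(x),\ \xi\ge g(x)\text{ for some }x\in X\}.$$

Let $C$ be the closure of the convex hull of $[f,g]$, and define

$$v^c=\inf\{\eta:(\eta,0)\in C\},$$

with $\inf\emptyset=+\infty$. The set $C$ is *increasing*: adding a non-negative vector to a point of $C$ gives a point of $C$.

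**Lemma 2.1:** Let $D$ be a non-empty, closed, convex, increasing subset of a Euclidean space, and let $y\notin D$. Then there is a $q\ge0$ such that $q(z-y)\ge|q|^2>0$ for all $z\in D$.

**Proof:** Let $y+q$ be a point of $D$ nearest to $y$, so that $q\ne0$. Replacing a negative component of $q$ by zero would give a nearer point of $D$; hence $q\ge0$. For $z\in D$ and $0<t\le1$, convexity gives $|q+t(z-y-q)|^2\ge|q|^2$. Expanding, dividing by $t$ and letting $t\to0$ yields $q(z-y-q)\ge0$. ||

**Theorem 2.2** (convexification equals dualization): If $v^c<+\infty$ or $d>-\infty$, then $v^c=d$.

**Proof:** For $u\ge0$, the closed convex set $\{(\eta,\xi):\eta+u\xi\ge L(u)\}$ contains $[f,g]$, and hence $C$. Taking $\xi=0$ gives $d\le v^c$.

Suppose that $d<r<v^c$ for some real $r$. Lemma 2.1, with $D=C$ and $y=(r,0)$, provides $(a,u)\ge0$ and $\delta>0$ such that

$$a(\eta-r)+u\xi\ge\delta\qquad\text{for all }(\eta,\xi)\in C.$$

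A positive $a$ would give $L(u/a)\ge r>d$. Thus $a=0$, and $u\xi\ge\delta$ on $C$. In particular $C$ has no point $(\eta,0)$, so $v^c=+\infty$. Also $ug(x)\ge\delta$ on $X$, so for all $\bar u\ge0$ and $t>0$,

$$L(\bar u)+t\delta\le L(\bar u+tu)<r.$$

Letting $t\to\infty$ gives $L(\bar u)=-\infty$. Hence $d=-\infty$ as well, contrary to the hypothesis. ||

This is [9; Theorem 5.2]. (If $X$ is allowed to be empty, both values are then $+\infty$.)

In the compact case $d\ge L(0)>-\infty$, so the hypothesis holds. Moreover, the closure in the definition of $C$ can be omitted. Indeed, the convex hull of $[f,g]$ is the sum of the non-negative orthant and the convex hull of the compact set $\{(f(x),g(x)):x\in X\}$. The convex hull of a compact subset of a Euclidean space is compact [11; Theorem 17.2], and the sum of a compact set and a closed set is closed. This gives [9; Lemma 2.2].

## 3. The Algorithm and Its Convergence

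At iteration $K$ the points $x^1,\dots,x^K\in X$ are available, and the master problem is

$$d^K=\min\Big\{\sum_{k=1}^K\lambda_kf(x^k):\ \sum_{k=1}^K\lambda_kg(x^k)\le0,\ \sum_{k=1}^K\lambda_k=1,\ \lambda\ge0\Big\}.\tag{3.1}$$

As in [9], the algorithm starts from a list of points for which (3.1) is feasible. It computes an optimal solution $(d^K,u^K)$ of the linear programming dual

$$\max\{w:\ w\le L(x^k,u)\text{ for }k=1,\dots,K,\ \ u\ge0\}.\tag{3.2}$$

It then chooses $x^{K+1}\in X$ so that

$$L(x^{K+1},u^K)\le L(x,u^K)\qquad\text{for all }x\in X.\tag{3.3}$$

Such a point is assumed to exist, as it always does in the compact case.

Constraints are only added to (3.2), so $d^K$ is non-increasing. The pair $(L(u),u)$ is feasible in (3.2) whenever $u\ge0$ and $L(u)$ is finite, so $d\le d^K$. The algorithm stops if $L(u^K)\ge d^K$, and then $L(u^K)=d=d^K$. The main theorem concerns runs that do not stop.

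**Theorem 3.1** (generalized linear programming solves the dual): Suppose that $g$ is bounded on $X$, as it is in the compact case. If $u^*$ is a limit point of the prices $u^K$, then

$$L(u^*)=d=\lim_K d^K.$$

**Proof:** Fix $x\in X$. For iterations $J<K$, the point $x^{J+1}$ appears in (3.2) at iteration $K$. This fact and (3.3) give

$$d^K\le L(x^{J+1},u^K)\le L(x,u^J)+(u^K-u^J)\,g(x^{J+1}).\tag{3.4}$$

Let $J<K$ run through consecutive indices of a subsequence along which the prices tend to $u^*$. Since $g$ is bounded, the right side tends to $f(x)+u^*g(x)$. Thus $\lim_K d^K\le L(x,u^*)$. Since $x$ was arbitrary and $u^*\ge0$,

$$d\le\lim_K d^K\le L(u^*)\le d.\qquad||$$

This proves both assertions of [9; Lemma 3.2].

## 4. Phase One

To find a feasible master, one minimizes $\sigma\ge0$ subject to $\sum_k\lambda_kg_i(x^k)\le\sigma$ for all $i$, with $\lambda\ge0$ and $\sum_k\lambda_k=1$. Call the optimal value $\sigma^K$. The dual of this linear program is (3.2) with $f=0$ and with prices restricted to

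$$U=\Big\{u\ge0:\ \sum_{i=1}^m u_i\le1\Big\}.$$

Put $P(u)=\inf_{x\in X}ug(x)$ and $\sigma^*=\sup_{u\in U}P(u)$. New points are chosen by (3.3) with $f=0$, and the procedure stops if $P(u^K)\ge\sigma^K$.

**Corollary 4.1:** Suppose that $g$ is bounded and that the subproblem minima are attained.

(i) Either phase one stops with $P(u^K)=\sigma^*=\sigma^K$, or its prices have a limit point and every limit point $u^*$ satisfies $P(u^*)=\sigma^*=\lim_K\sigma^K$.

(ii) If some $x^0\in X$ has $g_i(x^0)<0$ for all $i$, then $\sigma^K=0$ for some $K$, so that (3.1) becomes feasible.

**Proof:** Section 3 used only one property of the set of admissible prices, namely that it is closed. The argument therefore applies to $U$, and compactness of $U$ supplies a limit point. This proves (i).

In (ii), $P(0)=0$ and $P(u)\le ug(x^0)<0$ for every other $u\in U$. Hence $\sigma^*=0$, attained only at $u=0$. By (i), either the procedure stops with $\sigma^K=0$, or $\sum_iu_i^K<1$ for some $K$. In the latter event $\sigma^K=0$ also, since a positive value could be improved by scaling up $(\sigma^K,u^K)$. ||

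The theorem of the alternative [9; Corollary 5.2] follows directly from Lemma 2.1.

**Corollary 4.2:** For arbitrary $g$, let $D$ be the closed convex hull of $\{\xi:\xi\ge g(x)\text{ for some }x\in X\}$. Then $0\notin D$ if and only if $P(u)>0$ for some $u\ge0$.

**Proof:** If $0\notin D$, apply Lemma 2.1 with $y=0$. The converse holds because $u\xi\ge P(u)$ on $D$ for every $u\ge0$. ||

In the compact case the closure can be omitted, as in Section 2, which gives [9; Lemma 4.2].

## 5. Generalizations and Their Limits

The proof of Theorem 3.1 uses boundedness only for the vectors $g(x^{J+1})$ along the chosen subsequence. It also allows (3.3) to hold up to errors $\varepsilon_K\to0$, since this merely adds $\varepsilon_J$ to the right side of (3.4). In this form it covers subproblems whose infima are finite but not attained.

Section 3 of [9] leaves open whether $d^K\to d$ even when the prices have no limit point. This can fail, even for a convex problem in the compact case.

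**Example 5.1:** Let $X=[-1,1]$, $f(x)=-x$ and $g(x)=(\max\{x,0\})^2$, and start from $x^1=-1$. For every $u\ge0$, $L(x,u)$ is non-negative for $x\le0$ and negative for small $x>0$. Every generated point is therefore positive and has $g>0$. The master must put all its weight on $x^1$, so $d^K=1$ for all $K$. On the other hand, $L(u)<0$ for all $u\ge0$, and $L(u)=-1/(4u)$ for $u\ge1/2$. Hence $d=0$.

The next example shows that both conclusions of Theorem 3.1 can fail when $g$ is unbounded.

**Example 5.2:** Let $m=2$ and $X=\{\alpha,\beta,\gamma\}\cup\{1,2,\dots\}$. Define $f$ and $g$ through

$$L(\alpha,u)=0,\qquad L(\beta,u)=-\tfrac12,\qquad L(\gamma,u)=u_2-1,$$

$$L(j,u)=3-2^{j+3}u_1+4^{j+1}u_2\qquad(j=1,2,\dots).$$

Put $u^K=(2^{-K},4^{-K})$. Then $L(j,u^K)=4(2^{j-K}-1)^2-1$, which equals $-1$ for $j=K$ and is non-negative otherwise. Thus the point $K$ is the unique minimizer at the price $u^K$.

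Start from $x^1=\alpha$. When the master contains $\alpha,1,\dots,K-1$, the pair $(0,u^K)$ is optimal in (3.2). These prices therefore form a valid run, with $d^K=0$ and $u^K\to u^*=(0,0)$. The point $\beta$ gives $d\le-\frac12$, and this value is attained at $u=(0,1)$. Hence

$$L(u^*)=-1,\qquad d=-\tfrac12,\qquad\lim_Kd^K=0.$$

Here $u^Kg(x^{K+1})=-4$ for all $K$. Boundedness of these scalars, a condition mentioned at the end of [9; Section 5], is thus not sufficient by itself.

## 6. Concluding Remarks

The convergence proof uses each part of the algorithm once. Optimality in (3.2) makes $d^K$ a non-increasing upper bound on $d$. Feasibility in (3.2) gives the first inequality of (3.4), and the pricing rule gives the second. The limit point and the bound on $g$ then remove the error term, and Section 5 shows that neither can be omitted. Convexification plays no part in the argument; it serves to identify the value $d$ with that of a primal problem.

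## Appendix A

Inequality (3.4) also bounds the number of iterations with a large gap. For fixed $m$ and bounded prices, the bound has order $\varepsilon^{-m/2}$, compared with $\varepsilon^{-m}$ in [8; Proposition 1]. The change of variables below is Minty's [10], and a similar device underlies Dudley's approximation of convex bodies [6].

**Corollary A.1:** Let $B,M,\varepsilon>0$, and suppose that $|g(x)|\le B$ on $X$. In any run of the algorithm of Section 3, the number of iterations $K$ with $|u^K|\le M$ and $d^K-L(u^K)\ge\varepsilon$ is at most

$$\big(1+2\sqrt{MB/\varepsilon}\,\big)^m.$$

**Proof:** Let $J<K$ be two such iterations. Taking $x=x^{K+1}$ in (3.4) gives

$$\varepsilon\le d^K-L(u^K)\le(u^K-u^J)\big(g(x^{J+1})-g(x^{K+1})\big).$$

Put $p^K=u^K/M-g(x^{K+1})/B$ and $\rho=\sqrt{\varepsilon/(MB)}$. Then $p^K-p^J=a+b$, where $a=(u^K-u^J)/M$ and $b=(g(x^{J+1})-g(x^{K+1}))/B$. Hence

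$$|p^K-p^J|^2\ge4ab\ge4\rho^2.$$

The open balls of radius $\rho$ about these points are therefore disjoint. Since $|p^K|\le2$, they lie in a ball of radius $2+\rho$. Comparing volumes bounds their number by $(1+2/\rho)^m$. ||

## References

1. Adam, L., R. Horčík, T. Kasl and T. Kroupa, "Double Oracle Algorithm for Computing Equilibria in Continuous Games," Proceedings of the AAAI Conference on Artificial Intelligence (2021); arXiv:2009.12185.

2. Bertsekas, D. P., Nonlinear Programming, second edition, Athena Scientific (1999).

3. Cheney, E. W. and A. A. Goldstein, "Newton's Method for Convex Programming and Tchebycheff Approximation," Numerische Mathematik, 1, pp. 253–268 (1959).

4. Dantzig, G. B., Linear Programming and Extensions, Princeton University Press (1963).

5. Dantzig, G. B. and P. Wolfe, "Decomposition Principle for Linear Programs," Operations Research, 8, pp. 101–111 (1960).

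6. Dudley, R. M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," J. Approximation Theory, 10, pp. 227–236 (1974).

7. Kelley, J. E., "The Cutting-Plane Method for Solving Convex Programs," J. SIAM, 8, pp. 703–712 (1960).

8. Lan, G., "Complexity of Stochastic Dual Dynamic Programming," arXiv:1912.07702 (2019, revised 2021).

9. Magnanti, T. L., J. F. Shapiro and M. H. Wagner, "Generalized Linear Programming Solves the Dual," Working Paper OR 019-73, M.I.T. Operations Research Center (1973). A journal version appeared in Management Science, 22 (1976); all references here, including that to the open question, are to the working paper.

10. Minty, G. J., "Monotone (Nonlinear) Operators in Hilbert Space," Duke Mathematical Journal, 29, pp. 341–346 (1962).

11. Rockafellar, R. T., Convex Analysis, Princeton University Press (1970).

12. von Neumann, J. and O. Morgenstern, Theory of Games and Economic Behavior, Princeton University Press (1944).
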